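# Stable Compressed Sensing at the Identifiability Limit via a Reduction to Block Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering every $k$-sparse vector in $\mathbb R^N$ takes at least $2k$ linear measurements. Prony's method attains this number, but it amplifies noise by a factor exponential in $k$. The known decoders that are efficient, stable and valid for all signals need order $k\log(N/k)$ measurements.

We show that efficiency and stability cost asymptotically no extra measurements. Let $\varepsilon=k/N$ and $\delta=n/N$. Whenever
$$\delta>2\varepsilon,$$
there are an $n\times N$ matrix and a polynomial-time decoder that recover **all** $k$-sparse vectors under adversarial noise, with noise amplification **independent of $N$**. No method can do this for $\delta<2\varepsilon$. In coding terms, we obtain stable and efficiently decodable real codes that approach the Singleton bound. For arbitrary $k$, we show that $7k$ measurements suffice in polynomial time, with a loss of only $\mathrm{polylog}(N/k)$ bits of precision.

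The construction uses a linear change of coordinates that makes every sparse vector nearly block sparse.

**Key words.** Strong phase transition. Block sparsity. Noise sensitivity. Prony's method. Error correction over the reals.

## 1 Introduction

An unknown vector $x_0\in\mathbb R^N$ with at most $k$ nonzero entries is observed through
$$y=Ax_0+w,$$
where $A$ is $n\times N$ and $w$ is noise. Put $\varepsilon=k/N$ and $\delta=n/N$.

For iid Gaussian $A$, Donoho, Johnstone and Montanari [DJM13] predicted the curve in the $(\varepsilon,\delta)$ plane at which message passing begins to recover a given signal. Two of their findings stand in contrast. For ordinary sparsity, even the minimax scalar shrinker improves only slightly on $\ell_1$ minimization. When the nonzeros come in long blocks, James–Stein shrinkage approaches the limit set by counting unknowns.

We show that the designer of $A$ can turn the first situation into the second. We use this to locate the phase transition for the most demanding guarantee, in which one matrix must serve all signals and all noise vectors.

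### 1.1 Uniform stable recovery

**Definition 1.1.** A *$(k,C)$-scheme* is an $n\times N$ matrix $A$ of operator norm at most $1$, together with a decoder. Given $y$ and $\xi>0$, the decoder returns $\hat x$ such that
$$\|\hat x-x_0\|_2\le C\xi\qquad\text{for every $k$-sparse $x_0$ with }\|y-Ax_0\|_2\le\xi .$$
The scheme has *running time* $\mathcal T$ if the decoder uses at most $\mathcal T\log(2+\|y\|_2/\xi)$ arithmetic operations and comparisons.

Thus $\log C$ measures the precision lost in decoding. Approximately sparse signals are covered, since their tail can be counted as noise. Without noise, recovery is exact. Indeed, once $C\xi$ is below half the smallest nonzero magnitude, the $k$ largest entries of $\hat x$ contain the support, and a linear solve finishes.

Three classical schemes show the difficulty.

- With $2k$ consecutive Fourier coefficients, Prony's method is efficient. However, $\log C$ is at least of order $k\log(N/k)$ when $N/k$ is large [DN15].
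- With a Gaussian matrix and $\delta>2\varepsilon$, exhaustive search has $C$ independent of $N$ [BCT11]. It takes exponential time.
- $\ell_1$ minimization is efficient and stable. It needs order $k\log(N/k)$ measurements, whatever the matrix [FPRU10].

### 1.2 The strong phase transition

Throughout, constants in $O(\cdot)$ are absolute.

**Theorem 1.1.** *Let $1\le k\le N/2$, $R=N/k$ and $0<\gamma\le1$. There are $(k,C)$-schemes with each of the following sets of bounds.*

| | measurements $n$ | $\log C$ | running time |
|---|---|---|---|
| (a) | $(2+\gamma)k$ | $(R/\gamma)^{O(1)}$ | $N^{O(1)}$ |
| (b) | $(2+\gamma)k$ | $O(\gamma^{-2}\log^2(R/\gamma))$ | $N^{O(1)}\exp\big((R/\gamma)^{O(1)}\big)$ |
| (c) | $7k$ | $O(\log^{11}R)$ | $N^{O(1)}$ |

*The decoders are deterministic. Each matrix comes from a random construction that, with probability at least $1/2$, works for all signals and all noise vectors.*

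In every row, $C$ depends on $k$ and $N$ only through their ratio.

**Corollary 1.2 (Phase transition).** *Fix $0<\varepsilon\le1/2$ and let $k=\lfloor\varepsilon N\rfloor$. If $\delta>2\varepsilon$, there are polynomial-time $(k,C)$-schemes with $n\le\delta N$ and $C=C(\varepsilon,\delta)$. If $\delta<2\varepsilon$ and $N$ is large, there is no scheme with $n\le\delta N$, for any $C$ and any running time.*

**Corollary 1.3 (Error correction).** *Fix $0<\varepsilon<1/2$ and a rate $0<\varrho<1-2\varepsilon$. For large $N$ there is a linear isometry $Q:\mathbb R^{\lfloor\varrho N\rfloor}\to\mathbb R^N$ with the following property. Given $Qf+x_0+w$, where $x_0$ has at most $\varepsilon N$ nonzeros and $\|w\|_2\le\xi$, one can recover $f$ in polynomial time with error at most $C(\varepsilon,\varrho)\,\xi$.*

### 1.3 This paper

Cut $x_0$ into blocks of length $B$. Multiply each block by a matrix $\Phi$ whose rows are generic and decay rapidly in size. A block with $e$ nonzeros cannot hide from the first $e$ or so rows. Its image is therefore concentrated on an initial interval of length about $e$, wherever the nonzeros lie.

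The transformed signal is thus nearly supported on a few intervals. There are few such supports, so a single random partition spreads all of them evenly over small groups, which can be decoded separately. A coordinate then costs one measurement if its position is known, and two otherwise.

The concentration is only approximate, so we must iterate on the residual. The residual can have twice as many nonzeros as the signal, which suggests a cost of $4k$. We avoid this by always using the sparsest fit available.

Suppose the fit to a block has $r\le e$ nonzeros. The residual then lives on the first $e+r$ coordinates. The decoder knows $r$, and so knows the positions of $2r$ of these coordinates. The cost is
$$2r+2(e-r)=2e, \tag{1.1}$$
at every iteration and for every value of $r$.

### 1.4 Contributions

1. *The optimal strong phase transition.* Stable polynomial-time recovery of all sparse vectors reaches $k/n=1/2$ at every undersampling ratio. To our knowledge, no earlier scheme of this kind achieved $\delta=o(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$.
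2. *Uniform recovery from $O(k)$ measurements at polylogarithmic precision.* Part (c) replaces Prony's loss of $k\log R$ bits by $\mathrm{polylog}\,R$ bits. A loss of order $\log R$ is unavoidable (Section 8).
3. *A reduction from ordinary sparsity to block sparsity* that asymptotically preserves the measurement count.

The constants are large, and we make no claim of practicality. The results concern designed matrices, and leave the iid Gaussian case open.

### 1.5 Related literature

Spatial coupling reaches $\delta=\varepsilon$ for typical signals with a known empirical distribution [KMSSZ12, DJaM13]. Xu and Cho [XC13] use non-isometric matrices to improve on the $\ell_1$ transition. Dey and Donoho [DD25] develop the James–Stein approach for vector-valued entries. Hashing schemes use $O(k)$ measurements at logarithmic precision [BJCC16], and Price and Woodruff [PW12] study the tradeoff between measurements and approximation factor. In all these works, the signal is chosen without knowledge of the random matrix.

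Reed–Solomon decoding gives uniform noiseless recovery from $2k$ measurements [AT08]. Error correction over the reals by linear programming is due to Candès and Tao [CT05]. With Gaussian codes it cannot correct an adversarial error fraction above about $0.239$, even at vanishing rate [DMT07]. Corollary 1.3 approaches $1/2$. Real expander codes appear in [GLW08].

Several of our ingredients have precedents.

- Section 3 is a real, parity-check version of the Alon–Edmonds–Luby construction [AEL95]. That construction approaches the Singleton bound when symbols are long vectors [GI05]. The main work here is to handle symbols that are single real numbers.
- Revealing the syndromes of short blocks in stages recalls generalized concatenation [BZ74]. The count (1.1) recalls the Berlekamp–Massey algorithm [Mas69].
- Moving all supports to an initial segment by a generic change of basis is the idea behind algebraic shifting [Kal02].
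- Counting structured supports is standard in model-based sensing [BCDH10]. Geometrically weighted sums over a tree are used in [IP11].

## 2 Local codes

We use two kinds of small measurement matrices. The proofs are in Appendix A. Write $[B]=\{1,\dots,B\}$, and define the moments of $z\in\mathbb R^B$ by
$$\mu_j(z)=\sum_{i=1}^B z_i\,(i/B)^j .$$

**Lemma 2.1 (Moments).** *Let $B\ge2$ and $1\le m\le T$. Put $\lambda=(4B)^T$ and $\kappa=\lambda^{6T}$.*

*(i) Every $m$-sparse $z$ satisfies $\|z\|_1\le\lambda\max_{j<m}|\mu_j(z)|$.*

*(ii) There is an algorithm, running in time $(BT)^{O(1)}$, whose inputs are sets $E\subseteq V\subseteq[B]$, an integer $r\ge0$ with $|E|+2r\le m$, and numbers $(\tilde\mu_j)_{j<m}$. Let $\mathcal Z$ be the set of vectors supported in $V$ with at most $r$ nonzeros outside $E$. The algorithm returns $\hat z\in\mathcal Z$ such that*
$$\|\hat z-z\|_1\le\kappa\max_{j<m}|\tilde\mu_j-\mu_j(z)|\qquad\text{for all }z\in\mathcal Z .$$

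Gaussian rows are better conditioned, but we decode them by exhaustive search.

**Lemma 2.2 (Gaussian rows).** *Let $B\ge2$, $0<\beta\le1/10$ and $\lambda'=(10B)^{3/\beta}$. Let $H$ be a $\lfloor(1+\beta)B\rfloor\times B$ standard Gaussian matrix divided by $10B$. With probability at least $19/20$, its entries lie in $[-1,1]$, and for every $1\le m\le B$ and every $m$-sparse $z$,*
$$\|z\|_1\le\lambda'\max_{1\le j\le(1+\beta)m}|(Hz)_j| .$$

Suppose that $z$ has at most $r$ nonzeros outside a known set $E$, with $|E|+2r\le m$. Observe the first $\lfloor(1+\beta)\min(m,B)\rfloor$ entries of $Hz$ with noise $w$. By the lemma, least squares over all such supports has error at most $2\lambda'\|w\|_2$.

## 3 Block-structured vectors

We first recover vectors that are supported on few intervals. Part of the support, $E$, is known to the decoder. The rest, $F$, is not.

**Proposition 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\beta\le1/10$, $N'\ge s$ and $\ell\ge\log(3N'/(\beta s))$, and suppose that*
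$$J:=c_0\beta^3s/\ell^2\ge1 .$$
*Call a pair $E,F\subseteq[N']$ admissible if each set is a union of at most $J$ intervals and $|E|+2|F|\le s$.*

*There are a matrix $\Psi$ with $\|\Psi\|\le1$ and at most $(1+6\beta)s$ rows, a constant $K\ge1$, and a decoder that takes $E$ and $\Psi d+w$ and returns $\hat d$ with*
$$\|\hat d-d\|_2\le K\|w\|_2$$
*whenever $d$ is supported in $E\cup F$ for an admissible pair $(E,F)$. Either of the following can be arranged:*

*(i) $\log K=O(\beta^{-4}\ell^3)$, with $N'^{O(1)}$ operations;*

*(ii) $\log K=O(\ell/\beta)$, with $N'^{O(1)}\exp(\exp O(\ell))$ operations.*

*The construction succeeds with probability at least $3/4$.*

*Proof.* Let $c_1$ be a small absolute constant, and take $c_0$ small in terms of $c_1$. Put
$$\alpha=\frac{c_1\beta}{\ell},\quad t=\Big\lceil\frac{18}{\beta^2}\log\frac3\alpha\Big\rceil,\quad m=\lceil(1+\beta)t\rceil,\quad U=\lceil s/t\rceil,\quad q=\lceil\alpha U\rceil .$$
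Since $\log(1/\beta)\le\ell$, we have $t=O(\ell/\beta^2)$. Since $J\ge1$, we have $t\le\alpha s$.

*The partition.* Pad with zero coordinates, and choose a uniformly random partition into $U$ groups of size $b=\lceil N'/U\rceil=\exp O(\ell)$. The *load* of a set $S$ is $|E\cap S|+2|F\cap S|$.

Fix an admissible pair and $q$ of the groups. Their total load is a sum, sampled without replacement, of numbers in $[0,3]$. Its mean is at most $qt$. Exponential moments of such sums are at most those for sampling with replacement [Hoe63, Theorem 4]. By Chernoff's bound, the load exceeds $(1+\beta)qt$ with probability at most $\exp(-\beta^2qt/9)$.

There are at most $(3/\alpha)^q\le\exp(\beta^2qt/18)$ choices of the groups. Counting interval endpoints, there are at most $(3N'/J)^{4J}$ admissible pairs, and
$$4J\log(3N'/J)\le4J\big(5\ell+\log(1/c_0)\big)\le\beta^2\alpha s/36 .$$
Also $qt\ge\alpha s$ and $\beta^2\alpha s\ge c_1/c_0$. Hence, with probability at least $9/10$, every $q$ groups have load at most $(1+\beta)qt$, for every admissible pair.

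Call a group *overloaded* if its load exceeds $m$. On the above event there are fewer than $q$ overloaded groups, so their total load is at most
$$(1+\beta)qt\le1.1(\alpha s+2t)\le3.3\,\alpha s. \tag{3.1}$$

*The matrix.* In case (i), measure the first $m$ moments of each group. In case (ii), use instead the first $\lfloor(1+\beta)\min(m,b)\rfloor$ rows of a matrix from Lemma 2.2, the same for all groups.

Append a matrix $G$ with $\lfloor\beta s\rfloor$ rows and iid $\mathsf N(0,1/\lfloor\beta s\rfloor)$ entries. The total number of rows is at most $(1+3\beta)tU+\beta s\le(1+6\beta)s$.

Let $s'=\lceil7\alpha s\rceil$. Then $s'\log(3N'/s')\le8c_1(2+\log(1/c_1))\beta s$. So, for small $c_1$ and with probability at least $9/10$, the restricted isometry constant of $G$ of order $4s'$ is at most $0.1$ [BDDW08], and $\|G\|=\exp O(\ell)$.

Under this isometry condition, $6(s'+1)$ iterations of CoSaMP recover any $s'$-sparse $g$ from $Gg+w'$ with error at most $20\|w'\|_2$ [NT09, Theorem 2.2].

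*The decoder.* In each group $S$, run the local decoder with known set $E\cap S$ and $r=\lfloor(m-|E\cap S|)/2\rfloor$. Return zero if $|E\cap S|>m$. Call the combined result $d^1$, and write $d-d^1=g+g'$, where $g$ is the part on the overloaded groups.

Section 2 gives $\|g'\|_2\le\kappa_0\|w\|_2$. Here $\log\kappa_0=O(m^2\log b)$ in case (i), and $\log\kappa_0=O(\beta^{-1}\log b)$ in case (ii).

The vector $d^1$ has at most $m$ nonzeros in each group. In an overloaded group, the number of nonzeros of $g$ is therefore at most twice the load. By (3.1), $g$ is $s'$-sparse.

Subtract $Gd^1$ from the last block of measurements. What remains is $Gg$ plus noise of norm at most $(1+\kappa_0\|G\|)\|w\|_2$. Estimate $g$ by CoSaMP, and add the estimate to $d^1$.

Finally, rescale the whole matrix to have norm at most $1$. This multiplies the error constant by $\exp O(\ell)$, and gives the stated bounds on $K$. ∎

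## 4 From block sparsity to ordinary sparsity

The blockwise nonlinear step of our algorithm plays the role of a denoiser. It must reduce the error greatly on most coordinates, and may do anything on the others.

**Definition 4.1.** Let $\Phi$ be a $D\times B$ matrix with entries in $[-1,1]$. An *$(a,\nu,\zeta)$-predictor* for $\Phi$ maps $\tilde c\in\mathbb R^D$ to a vector $\hat c\in\mathbb R^D$ and a set $E\subseteq[D]$. Whenever $z$ has exactly $e$ nonzeros and $\|\tilde c-\Phi z\|_\infty\le1$, there must be a set $F\subseteq[D]$ such that:

- **(P1)** $|\hat c_j-(\Phi z)_j|\le\zeta$ for all $j\notin E\cup F$;
- **(P2)** $|E|+2|F|\le ae+1$;
- **(P3)** $E$ and $F$ are each a union of at most $1+\nu e$ intervals.

**Proposition 4.1.** *Suppose that $\Phi$ has an $(a,\nu,\zeta)$-predictor, and that $\|z\|_2\le\Gamma\|\Phi z\|_2$ for all $z$. Put*
$$M=\lceil N/B\rceil,\qquad s=ak+4M,\qquad N'=\max(MD,\lceil s\rceil).$$
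*Take $\Psi,J,K$ from Proposition 3.1, and assume that*
$$\nu k+2M\le J,\qquad \zeta\le\frac1{8KD}. \tag{4.1}$$
*Then, with zero padding where needed, $A=(DB)^{-1/2}\,\Psi\,(I_M\otimes\Phi)$ gives a $(k,C)$-scheme with*
$$n\le(1+6\beta)s,\qquad C=4K\Gamma\sqrt{DB}.$$
*The decoder makes $O(\log(2+\|y\|_2/\xi))$ iterations. Each iteration calls the predictor $M$ times and the decoder of $\Psi$ once.*

*Proof.* Let $c=(I_M\otimes\Phi)x_0$. Multiplying the data by $\sqrt{DB}$ gives $y'=\Psi c+w'$, with $\|w'\|_2\le\xi':=\sqrt{DB}\,\xi$.

*One iteration.* Suppose we know $\tilde c$ and $\rho$ with $\|\tilde c-c\|_2\le\rho$. Set $\sigma=\rho\sqrt{D/M}$. Apply the predictor to each block of $\tilde c/\sigma$, and multiply the predicted vectors by $\sigma$. Collect the outputs into $\hat c$ and $E$.

At most $\rho^2/\sigma^2=M/D$ blocks have an entry in error by more than $\sigma$. Put each of these blocks entirely into $F$. Together they contribute at most $3M$ to $|E|+2|F|$, and at most $M$ intervals to each set.

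In the remaining blocks, take $F$ from Definition 4.1. In total, $|E|+2|F|\le ak+4M$, and each set has at most $\nu k+2M$ intervals. Thus $(E,F)$ is admissible.

Write $c-\hat c=d+d'$, where $d$ is the part on $E\cup F$. By (P1),
$$\|d'\|_2\le\zeta\sigma\sqrt{MD}=\zeta D\rho .$$
Decode $y'-\Psi\hat c=\Psi d+(\Psi d'+w')$ to obtain $\hat d$. The new estimate $\hat c+\hat d$ satisfies
$$\|\hat c+\hat d-c\|_2\le(K+1)\zeta D\rho+K\xi'\le\rho/4+K\xi'. \tag{4.2}$$

So we may halve $\rho$ as long as $\rho>4K\xi'$. Starting from $\tilde c=0$ and any $\rho\ge\|c\|_2$, we stop with error at most $4K\xi'$. Applying the pseudoinverse of $\Phi$ to each block gives $\hat x$ with the stated accuracy.

*Initialization.* We need an upper bound on $\|c\|_2$. Consider the procedure with data $y'=0$, any $\xi'>\|\Psi c\|_2$, and any initial $\rho\ge\|c\|_2$. Both $c$ and $0$ are consistent with these inputs, so the final estimate is within $4K\xi'$ of both. Hence $\|c\|_2\le8K\|\Psi c\|_2$.

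For the actual data we may therefore start with $\rho=8K(\|y'\|_2+\xi')$. This gives the iteration count. ∎

## 5 Gaussian rows with power-law weights

**Lemma 5.1.** *Let $B\ge2$, $0<\beta\le1/10$ and $0<\zeta<1$. With probability at least $19/20$, one can construct $\Phi$ with $D=\lfloor(1+\beta)B\rfloor$ rows and*
$$\log\Gamma=O\Big(\frac{\log B}{\beta}\Big(\frac{\log B}{\beta}+\log\frac1\zeta\Big)\Big)$$
*that has a $(2+12\beta,0,\zeta)$-predictor using $2^{O(B)}$ operations.*

*Proof.* Take $H$ and $\lambda'$ from Lemma 2.2. Let $p$ be the least integer with $2\sqrt D\,\lambda'(1+\beta)^{-p}\le\zeta$, and put
$$(\Phi z)_j=j^{-p}(Hz)_j,\qquad 1\le j\le D.$$
Lemma 2.2 with $m=B$ allows $\Gamma=\lambda'D^p$, which obeys the stated bound.

The predictor finds a sparsest $z'$ with $\|\Phi z'-\tilde c\|_2\le\sqrt D$, taking $z'=0$ if there is none. Let $r$ be its number of nonzeros. The output is $\hat c=\Phi z'$ and $E=\{j\in[D]:j\le2r\}$.

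Suppose $z$ has $e$ nonzeros and $\|\tilde c-\Phi z\|_\infty\le1$. Then $z$ is a candidate, so $r\le e$. Put
$$F=\{j\in[D]:2r<j\le(1+\beta)^2(e+r)\}.$$
Both sets are intervals, and
$$|E|+2|F|\le2(1+\beta)^2(e+r)-2r\le(2+12\beta)e .$$

If $e+r=0$ or $e+r>B$, then (P1) is trivial. Otherwise $u=z-z'$ is $(e+r)$-sparse and $\|\Phi u\|_\infty\le2\sqrt D$. Lemma 2.2 gives
$$\|u\|_1\le2\sqrt D\,\lambda'\big((1+\beta)(e+r)\big)^p .$$
For $j\notin E\cup F$, it follows that $|(\Phi u)_j|\le j^{-p}\|u\|_1\le\zeta$. ∎

## 6 Moments on a tree

When $N/k$ is large, so is $B$, and exhaustive search is too slow. Moments can be decoded quickly, but only short moment sequences are well conditioned. We therefore use short sequences, and split an interval when it holds too many nonzeros.

**Lemma 6.1.** *Let $B=2^h\ge2$, let $T\ge4$ be even, and let $0<\zeta<1$. There is a matrix $\Phi$ with $D=TB$ rows and*
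$$\log\Gamma=O\big(Th\,(T^2h+\log(1/\zeta))\big)$$
*that has a $(6+2h/T,\ 4h/T,\ \zeta)$-predictor using $(BT)^{O(1)}$ operations. If $T>2B$, the same map is a $(2,0,\zeta)$-predictor.*

The rest of this section proves the lemma.

### 6.1 The matrix

Take $\lambda,\kappa$ from Lemma 2.1, and put $\theta=\min\{1/(2\kappa),\,\zeta/(10\lambda)\}$. The dyadic intervals of $[B]$ form a binary tree. For a node $V$ and $0\le j<T$, define
$$\mu_{V,j}(z)=\mu_j(z|_V),\qquad \tau_{V,j}=\theta^{-(T\,\mathrm{depth}(V)+j)} .$$
The tolerance $\tau$ grows by the factor $1/\theta$ from one moment to the next. It grows by the same factor from the last moment of a node to the first moment of a child.

The vector $\Phi z$ consists of the *segments* $(\mu_{V,j}(z)/\tau_{V,j})_{j<T}$, where $V$ ranges over the root and all left children. We call the first of these the *root segment*. The segment of the left child of $P$ is the *split segment of $P$*.

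Suppose $\|\tilde c-\Phi z\|_\infty\le1$. Then $\tilde c$ gives estimates $\tilde\mu_{V,j}$ at the root and at left children. At a right child, subtract the sibling's estimate from the parent's. By induction on depth,
$$|\tilde\mu_{V,j}-\mu_{V,j}(z)|\le2\tau_{V,j}\qquad\text{for all }V,j. \tag{6.1}$$
Taking $\tilde c=0$ and $j=0$ at the leaves shows that we may take $\Gamma=2\sqrt B\,\theta^{-Th}$.

### 6.2 The predictor

For each node $V$ and each $r\ge1$ with $2r<T$, apply Lemma 2.1(ii) to $(\tilde\mu_{V,j})_{j<2r}$, with $E=\emptyset$. This gives an $r$-sparse vector $z^{V,r}$ supported in $V$. Put $z^{V,0}=0$.

For $0\le2r<T$, say that $r$ *passes* at $V$ if
$$|\mu_{W,j}(z^{V,r})-\tilde\mu_{W,j}|\le3\max(\tau_{W,j},\tau_{V,2r})\qquad\text{for all nodes }W\subseteq V\text{ and }j<T. \tag{6.2}$$
Call $V$ *simple* if some $r$ passes. Let $r_V$ be the least such $r$, and put $z^V=z^{V,r_V}$.

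Let $e_V$ be the number of nonzeros of $z$ in $V$. If $2e_V<T$, then $r=e_V$ passes. This is clear for $r=0$. For $r\ge1$, it follows from (6.1) and
$$\|z^{V,r}-z|_V\|_1\le2\kappa\tau_{V,2r-1}\le\tau_{V,2r}.$$
Consequently,
$$r_V\le e_V\ \text{ at simple nodes},\qquad e_V\ge T/2\ \text{ at all other nodes}. \tag{6.3}$$
In particular, all leaves are simple. On an input for which some leaf is not simple, the predictor returns $(0,\emptyset)$.

The maximal simple nodes partition $[B]$. Call them *frontier* nodes, and call their strict ancestors *upper* nodes. The segments are predicted as follows.

1. If the root is upper, put the whole root segment in $E$. Do the same for the split segment of each node with two upper children. Predict zero on these segments.
2. If the root $V$ is a frontier node, predict the root segment from $z^V$. If an upper node $P$ has a frontier child, choose one such child $V$. Predict the moments of the left child of $P$ by $\mu_j(z^V)$ if $V$ is the left child, and by $\tilde\mu_{P,j}-\mu_j(z^V)$ otherwise. In all these cases, put the entries $0\le j\le2r_V$ in $E$.
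3. If an internal node $P$ is contained in a frontier node $V$, predict the split segment of $P$ from $z^V$. Put none of its entries in $E$.

This covers every segment exactly once and takes $(BT)^{O(1)}$ operations.

### 6.3 Accuracy

Fix a frontier node $V$, and write $r=r_V$ and $u=z|_V-z^V$. For $W\subseteq V$, let $s_W$ be the number of nonzeros of $u$ in $W$. Then $s_V\le e_V+r$. By (6.1) and (6.2),
$$|\mu_{W,j}(u)|\le5\max(\tau_{W,j},\tau_{V,2r}). \tag{6.4}$$

*A segment of type 2 predicted from $V$.* Put the entries with $2r<j\le e_V+r$ in $F$. Suppose some entries remain, so that $e_V+r<T$. Since $2r\le e_V+r$, Lemma 2.1(i) and (6.4) give
$$\|u\|_1\le5\lambda\,\tau_{V,e_V+r}.$$
Each remaining normalized entry therefore has error at most $5\lambda\theta$. The possible use of $\tilde\mu_{P,j}$ adds at most $2\theta$. The total is at most $\zeta$.

*A segment of type 3, at $P\subseteq V$.* By (6.4), all $T$ moments of $u|_P$ have magnitude at most $5\tau_{P,T-1}$.

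If $s_P\le T$, Lemma 2.1(i) gives $\|u|_P\|_1\le5\lambda\tau_{P,T-1}$. The entire segment then has error at most $5\lambda\theta$.

If $s_P>T$, let $W$ be a child of $P$ with the smaller value of $s_W$. Put the first $\min(s_W,T)$ entries of the segment in $F$. For $s_W\le j<T$, Lemma 2.1(i) and (6.4) give
$$|\mu_{W,j}(u)|\le\|u|_W\|_1\le5\lambda\theta\,\tau_{W,j}.$$
The sibling's moment is $\mu_{P,j}(u)-\mu_{W,j}(u)$, which has magnitude at most $10\lambda\theta\,\tau_{W,j}$. So the normalized error is at most $\zeta$, whichever child is the left one.

This proves (P1).

### 6.4 Counting

Continue with a fixed frontier node $V$. For $P\subseteq V$, let $X(P)$ count the entries of type 3 put in $F$ at $P$ and its descendants. If $s_P\le T$, then $X(P)=0$. We claim that
$$X(P)\le\tfrac32s_P-T\qquad\text{if }s_P>T. \tag{6.5}$$
Argue by induction, according to how many children have more than $T$ nonzeros.

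- If neither does, then $X(P)\le s_P/2\le\frac32s_P-T$.
- If only $W'$ does, and $W$ is its sibling, then $X(P)\le s_W+\frac32s_{W'}-T$.
- If both do, then $X(P)\le T+\frac32s_P-2T$.

This proves (6.5).

Now bound the contribution of $V$ to $|E|+2|F|$ through segments of types 2 and 3. If $e_V+r\le T$, it is at most
$$(2r+1)+2(e_V-r)=2e_V+1. \tag{6.6}$$
Otherwise, by (6.5), it is at most
$$(2T-2r)+\big(3(e_V+r)-2T\big)\le4e_V .$$

The number of segments of type 1 equals the number of leaves of the tree of upper nodes. These nodes are disjoint, so by (6.3) there are at most $2e/T$ of them. Type 1 therefore contributes at most $2e$.

By (6.3) again, each depth has at most $2e/T$ upper nodes. Hence there are at most $2he/T+1$ frontier nodes. Summing the contributions gives (P2):
$$|E|+2|F|\le6e+2he/T+1 .$$

Each of $E$ and $F$ meets a segment in at most one interval. The only segments involved are the root segment, the split segments of upper nodes, and the split segments of nodes with $s_P>T$. The residuals have at most $2e$ nonzeros in total, so there are at most $2he/T$ nodes of the last kind. This gives (P3).

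Finally, suppose $T>2B$. Then the root is simple and $e+r<T$. So (6.6) is the whole cost, and only the root segment meets $E\cup F$. This proves Lemma 6.1. ∎

## 7 Proofs of the main results

*Proof of Theorem 1.1.* We apply Proposition 4.1 with $\zeta=1/(8KD)$. This is not circular, because $D$, $a$ and $\nu$ in Lemmas 5.1 and 6.1 do not depend on $\zeta$.

**Parts (a) and (b).** Let $\beta=\gamma/100$. Let $B$ be the least power of two with $B\ge C_1(R/\gamma)^4$, where $C_1$ is a large absolute constant.

If $N<B$, use a single local code of length $N$, rescaled to have norm at most $1$. For (a), take $2k$ moments, which gives $\log C=O(B^2\log B)$. For (b), take $\lfloor2(1+\beta)k\rfloor$ Gaussian rows, which gives $\log C=O(\beta^{-1}\log B)$ in time $2^{O(B)}$.

Now let $N\ge B$, so that $M\le2Rk/B$. For (a), use Lemma 6.1 with $T=2B+2$, and Proposition 3.1(i). For (b), use Lemma 5.1 and Proposition 3.1(ii). In both cases $\nu=0$ and $2k\le s\le(2+13\beta)k$, so
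$$n\le(1+6\beta)(2+13\beta)k\le(2+\gamma)k .$$

Since $D\le B(2B+2)$, we have $3N'/(\beta s)\le B^2$, and we may take $\ell=2\log B$. The condition $2M\le J$ then holds once $B/\log^2B$ exceeds a fixed multiple of $R/\gamma^3$. This is true for large $C_1$.

In (a), both $\log K$ and $\log\Gamma$ are $(R/\gamma)^{O(1)}$. The running time is $N^{O(1)}$ because $B\le N$.

In (b), $\log K=O(\beta^{-1}\log B)$, and hence $\log\Gamma=O(\beta^{-2}\log^2B)$. Each exhaustive search takes $\exp(B^{O(1)})$ operations.

**Part (c).** Let $\beta=1/100$. Let $T$ be the least even integer with $T\ge C_2\log^3R$, where $C_2$ is a large absolute constant. Let $B=2^h$ be the least power of two with $B\ge RT$. Then $h=O(\log R)$. Increasing $C_2$ makes $T/h^3$ arbitrarily large, uniformly in $R$.

If $N<B$, then $k<2T$. A single code with $2k$ moments gives $\log C=O(T^2h)$.

Otherwise $M\le2k/T$. Use Lemma 6.1 and Proposition 3.1(i). We have $6k\le s\le6.5k$, so $n\le1.06\,s\le7k$. Since $N'\le2NT$, we may take $\ell=\log(100B)=O(h)$. For large $C_2$,
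$$\nu k+2M\le\frac{8hk}{T}\le\frac{c_0\beta^3s}{\ell^2}=J .$$
Finally, $\log K=O(h^3)$, and so $\log C=O(T^3h^2)=O(\log^{11}R)$. The running time is $N^{O(1)}$ because $T\le B\le N$.

In every case, the construction fails with probability at most $1/4+1/20$. ∎

*Proof of Corollary 1.2.* For $\delta>2\varepsilon$, apply part (a) with $(2+\gamma)\varepsilon\le\delta$. The ratio $R$ stays bounded as $N$ grows. If $n<2k$, then $A$ annihilates a nonzero $2k$-sparse vector, so two distinct $k$-sparse vectors give the same data. ∎

*Proof of Corollary 1.3.* Take $A$ from Corollary 1.2 with $\delta=1-\varrho$, and let $Q$ be an isometry into $\ker A$. Applying $A$ to the received word gives $Ax_0+Aw$. Decode $x_0$, subtract the estimate from the received word, and apply $Q^{\mathsf T}$. The error is at most $(C+1)\xi$. ∎

## 8 How much precision must be lost?

A standard packing argument shows that $C$ must grow with $R$. Any $(k,C)$-scheme satisfies $\|x-x'\|_2\le C\|A(x-x')\|_2$ for $k$-sparse $x,x'$. To see this, decode the midpoint of $Ax$ and $Ax'$.

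There are at least $(R/4)^{k/2}$ subsets of $[N]$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements [FPRU10]. Their normalized indicators map to points of the unit ball of $\mathbb R^n$ at mutual distance at least $1/C$. Comparing volumes gives
$$(1+2C)^n\ge(R/4)^{k/2}.$$

Thus $n=O(k)$ forces $\log C$ to be at least of order $\log R$ as $R\to\infty$. For fixed $\gamma$, the precision loss in part (b) is at most of the order of the square of this lower bound.

We do not know whether one scheme can combine $(2+\gamma)k$ measurements, polynomial running time for all $k$, and $\log C=O_\gamma(\log R)$.

## Appendix A: Proofs for the local codes

### A.1 Proof of Lemma 2.1

(i) Let $z$ have support $S$. For $i\in S$, the Lagrange polynomial
$$\prod_{l\in S\setminus\{i\}}\frac{X-l/B}{i/B-l/B}$$
has degree below $m$, and its coefficients have $\ell_1$ norm at most $(2B)^{m-1}$. It expresses $z_i$ as a combination of moments. Summing over $i$, and using $m(2B)^{m-1}\le\lambda$, proves the claim.

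(ii) We use Prony's method with Forney's treatment of erasures [For65], and try every model order. Fix $z\in\mathcal Z$ and let $\xi=\max_{j<m}|\tilde\mu_j-\mu_j(z)|$. Put
$$z_i'=z_i\prod_{l\in E}(i/B-l/B).$$
Then $z'$ is $r$-sparse, and $|z_i|\le B^T|z_i'|$ for $i\notin E$. Linear combinations of the inputs give estimates $\tilde\mu'_j$ of $\mu_j(z')$ for $j<2r$, with error at most $2^T\xi$.

*Algorithm.* For each $q=1,\dots,\min(r,|V|)$, solve
$$\sum_{l<q}\tilde\pi_l\,\tilde\mu'_{j+l}=-\tilde\mu'_{j+q},\qquad0\le j<q, \tag{A.1}$$
skipping $q$ if the system is singular. Let $S_q$ consist of the $q$ indices $i\in V$ at which $\big|(i/B)^q+\sum_{l<q}\tilde\pi_l(i/B)^l\big|$ is smallest. Put $S_0=\emptyset$.

For each $q$, including $q=0$, fit the original $m$ moments by least squares on $E\cup S_q$. Return the fit with the smallest residual.

*Analysis.* Let $\omega_1\ge\dots\ge\omega_r\ge0$ be the largest magnitudes in $z'$, padded with zeros. Put $\xi_q=2^T\xi+\sum_{l>q}\omega_l$. Let $q$ be the largest index with $\omega_q>\lambda^4\xi_q$, or $0$ if there is none.

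For $l>q$ we have $\xi_{l-1}\le(1+\lambda^4)\xi_l$. Therefore
$$\xi_q\le(1+\lambda^4)^r\,2^T\xi. \tag{A.2}$$

Suppose $q\ge1$. The numbers $\tilde\mu'_j$ are within $\xi_q$ of the moments of the $q$ largest entries of $z'$. The exact $q\times q$ Hankel matrix of these entries factors as $\mathsf V\,\mathrm{diag}(z_i')\,\mathsf V^{\mathsf T}$, where $\mathsf V$ is a Vandermonde matrix. By (i), its least singular value is at least $\omega_q/\lambda^2$. The perturbation has norm at most $q\xi_q\le\omega_q/(2\lambda^2)$, so (A.1) is nonsingular.

Let $X^q+\sum_{l<q}\pi_lX^l$ be the polynomial that vanishes at the nodes of these $q$ entries. Its coefficients have $\ell_1$ norm at most $2^q$. Hence $\pi$ satisfies each equation in (A.1) to within $2^q\xi_q$, and
$$\|\tilde\pi-\pi\|_1\le\frac{2\lambda^2q\,2^q\xi_q}{\omega_q}<\frac12B^{-q}.$$
At every other grid point, the exact polynomial has magnitude at least $B^{-q}$. So $S_q$ is the set of these $q$ entries.

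Whether or not $q=0$, the restriction of $z$ to $E\cup S_q$ now has least squares residual at most $\sqrt T(\xi+B^T\xi_q)$. The output $\hat z$ does at least as well, and $\hat z-z$ is $m$-sparse. By (i) and (A.2),
$$\|\hat z-z\|_1\le\lambda\big(\xi+\sqrt T(\xi+B^T\xi_q)\big)\le\lambda^{3+5T/2}\,\xi\le\kappa\xi .\qquad∎$$

### A.2 Proof of Lemma 2.2

Work first with the unscaled Gaussian matrix. Fix $m$ columns and keep the first $\lfloor(1+\beta)m\rfloor$ rows.

The distance from one of these columns to the span of the others is the norm of a standard Gaussian vector of dimension $\lfloor\beta m\rfloor+1\ge\beta m$. It is below $x=(10B)^{-2/\beta}$ with probability at most $x^{\beta m}=(10B)^{-2m}$.

There are at most $B^m$ choices of the columns together with the distinguished one. Summing over $m$, all these distances are at least $x$, except with probability at most $1/99$. By Chebyshev's inequality, all entries have magnitude at most $10B$, except with probability at most $1/50$.

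On these two events, each coordinate of an $m$-sparse $z$ satisfies
$$\frac{x|z_i|}{10B}\le\sqrt{2B}\,\max_{j\le(1+\beta)m}|(Hz)_j| .$$
Sum over $i$, and use $10B^2\sqrt{2B}/x\le(10B)^{3/\beta}$. ∎
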